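# Limits of Robust On-Policy Sampling Within a Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust On-Policy Sampling (ROS) adjusts the parameters of a policy so that the collected data matches an evaluation policy. For tabular policies its sampling error after $n$ episodes is $O(n^{-2})$. We ask how much of this rate survives function approximation. We consider every sampler that acts by choosing policy parameters before it sees the current state, and we require accuracy at every sample size.

For finite episodic MDPs and smooth, positive policy classes with bounded parameters, we determine up to constants the trade-off between sampling error (the squared norm of the log-likelihood gradient) and Monte Carlo error under the worst reward. It is governed by one modulus of the convex hull of the attainable occupancy measures.

Suppose some reward makes the evaluation policy the best behavior in its class, with a quadratic loss for deviating. Then sampling error $O(n^{-2})$ makes the Monte Carlo estimator inconsistent for that reward, even if the sampler knows the MDP. The best rate compatible with the usual $n^{-1/2}$ accuracy is $n^{-3/2}$. Such a reward almost surely exists for log-linear policies with a nonzero parameter and random features, in MDPs with sufficiently rich observations. ROS attains $n^{-3/2}$ when its update is clipped and its step size grows like $\sqrt n$.

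## 1 Introduction

Data can resemble a policy more closely than that policy's own samples do. Zhong et al. (2022) made this point with ROS, which moves the parameters of the behavior policy against the gradient of the log-likelihood of past data. For tabular policies and an infinite step size, they proved that sampling error falls like $n^{-2}$ instead of $n^{-1}$. They left open the rate under function approximation and the choice of step size.

A small example shows what can go wrong. A bandit has four arms with features $-1,0,0,1$. The policy is a softmax with one parameter, and the evaluation policy is uniform. The two middle arms pay 1 and the others pay 0, so the true value is $1/2$. With an infinite step size, ROS samples uniformly while the observed features sum to zero, and it answers each outer arm with the opposite one. The likelihood gradient is then at most $1/n$. However, every correction is an extra pull of an outer arm, and the average reward converges to $1/3$.

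A better update rule might avoid this failure. This leads to our question: *how small can sampling error be made by any choice of behavior parameters, without damaging the Monte Carlo estimate?*

We answer it for finite MDPs and smooth, positive policy classes with a compact parameter set. Our samplers choose parameters before seeing the current state, as ROS does, and their guarantees must hold at all sample sizes, as the tabular guarantee does.

Our first contribution is a lower bound for all such samplers, together with a sampler that knows the MDP and matches the bound on every instance (Theorems 1 and 2). If Monte Carlo error is to stay of order $n^{-1/2}$ for all rewards, the optimal sampling error lies between $n^{-2}$ and $n^{-3/2}$. Every exponent in this range occurs.

Our second contribution places familiar classes in this range. Tabular policies lie at the fast end. Log-linear policies with a nonzero parameter and random features lie at the slow end once observations are rich enough (Theorem 3). There, ROS with a clipped update and a growing step size is already rate-optimal (Theorem 4).

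## 2 Related Work

The tabular rate is due to Zhong et al. (2022). Corrado and Hanna (2026) extend tabular consistency to irreducible chains and introduce PROPS, which replaces the ROS update by a clipped, regularized objective. Behavior policy search (Hanna et al., 2017) also adapts parameters within a class. McNulty and Raban (2026) analyze a related self-balancing sampler for a discrete distribution. We know of no earlier lower bound covering all parameter updates.

Hu et al. (2026) tilt a Monte Carlo target by a running average of past scores. They prove a central limit theorem for a fixed tilt strength, which changes the asymptotic variance. We study changes in the rate.

The closest results come from clinical trials, where the tension between balance and randomness goes back to Efron (1971). Liu et al. (2025) found that balancing some covariates can shift the averages of others. Zhang (2026) analyzes a two-treatment rule whose feedback is scaled by $n^{-\gamma}$. Under moment conditions, he obtains imbalance $O(n^{\gamma/2})$ and a remainder $O(n^{\gamma/2}+n^{1-\gamma})$ for other covariates. These are the exponents of our Theorem 4, which extends them to multi-step MDPs and identifies a leading constant. Zhang (2026) and Fang and Ma (2026) also remove the shift by redesigning the allocation probabilities. We determine when it is unavoidable because those probabilities must come from a given class.

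We borrow several techniques. Steering an average within a convex hull is the setting of Blackwell (1956), and expressing an optimal rate through a modulus follows Donoho and Liu (1991). The lower bound uses a discrete form of Tanaka's formula for local time. The upper bounds use a drift argument in the style of Hajek (1982). Theorem 3 differentiates logit probabilities at zero features, as Fox et al. (2012) do to identify mixtures of logit models.

## 3 Preliminaries

In this section we fix notation, define two errors, and describe the samplers we consider.

### 3.1 Notation

The MDP has finite state and action sets $\mathcal S,\mathcal A$, horizon $l$, and reward function $R(s,a)$. States include the time step, so discounting can be absorbed into $R$. The evaluation policy is $\pi_e=\pi_{\theta_e}$. The *score* of a trajectory $h$ and the Fisher information are
$$\psi(h)=\sum_{t<l}\nabla_\theta\log\pi_\theta(a_t|s_t)\big|_{\theta_e},\qquad F=\mathbf E_{\pi_e}[\psi(H)\psi(H)^\top].$$

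**Assumption 1.** The parameter set $\Theta\subset\mathbb R^d$ is compact and contains $\theta_e$ in its interior. Each $\pi_\theta(a|s)$ is positive and twice continuously differentiable on a neighborhood of $\Theta$, and $F\ne0$.

All scores lie in the range $V$ of $F$. We write $q=\dim V$, and $\lambda$ for the smallest positive eigenvalue of $F$. The Euclidean norm is $|\cdot|$. Constants $c,C>0$ may depend on the MDP and the policy class and may change between lines.

### 3.2 Sampling Error and Monte Carlo Error

For trajectories $H_1,\dots,H_n$, define
$$X_n=\sum_{i\le n}\psi(H_i),\qquad \Delta_n=|X_n|^2/n^2 .$$
We call $\Delta_n$ the *sampling error*. The vector $X_n/(nl)$ is the gradient that ROS tracks, and its norm is one of the two error measures of Zhong et al. Their other measure, normalized per episode, is the fitted divergence
$$\max_{\theta\in\Theta}\ \frac1n\sum_{i,t}\log\frac{\pi_\theta(a_{i,t}|s_{i,t})}{\pi_e(a_{i,t}|s_{i,t})}.$$
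Taking $\theta=\theta_e+\tau X_n/n$ for a small constant $\tau$ and expanding shows that this is at least $c\Delta_n$. Our lower bounds therefore apply to both measures.

Let $z(h)\in\{0,1\}^{\mathcal S\times\mathcal A}$ indicate the pairs visited by $h$, and let $\mu_e=\mathbf E_{\pi_e}z(H)$. The return is $g(h)=\langle R,z(h)\rangle$, the value is $v(\pi_e)=\langle R,\mu_e\rangle$, and the Monte Carlo estimate $\mathrm{MC}_n$ is the average return. The *occupancy error*
$$e_n=\Big\|\frac1n\sum_{i\le n}z(H_i)-\mu_e\Big\|_1$$
is the largest value of $|\mathrm{MC}_n-v(\pi_e)|$ over rewards in $[-1,1]$. On-policy sampling has $\Delta_n=O_p(n^{-1})$ and $e_n=O_p(n^{-1/2})$.

### 3.3 In-Class Samplers

A *rule* $b$ assigns a parameter $\theta_t\in\Theta$ to every partial trajectory $(s_0,a_0,\dots,s_{t-1},a_{t-1})$. The state $s_t$ is then revealed and $a_t\sim\pi_{\theta_t}(\cdot|s_t)$.

An *in-class sampler* picks a rule for each episode, using earlier data and private randomness in any way. It may know the transitions and rewards. Random choices within an episode are included, since they can be drawn in advance. ROS, and PROPS with a fixed target, are in-class samplers when their parameters are kept in $\Theta$.

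An *episodic* sampler uses only constant rules. Let $\mathcal B$ be either the set of all rules or the set of constant rules. Unless we say otherwise, our results hold for both choices. We write $\mu_b$ and $v(b)$ for the occupancy measure and value of $b\in\mathcal B$.

## 4 The Bias of In-Class Sampling in a Bandit

We first return to the four-armed bandit, where the trade-off has a sharp constant. The features are $\phi=(-1,0,0,1)$, the policy is $\pi_\theta(a)\propto e^{\theta\phi(a)}$ with $\theta_e=0$, and the reward is $1-\phi^2$. In this section any $\theta\in\mathbb R$ is allowed.

**Proposition 1.** *For any in-class sampler in this bandit, let $S_i=\mathbf E X_i^2$. If $S_n\le n/2$, which is the value under on-policy sampling, then*
$$\Big(v(\pi_e)-\mathbf E\,\mathrm{MC}_n\Big)\cdot\frac1n\sum_{i<n}S_i\ \ge\ \frac1{32}\Big(1-\frac{2S_n}{n}\Big)^2 .$$
*The constant $1/32$ cannot be increased.*

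*Proof.* See Appendix A.

**Remark 1.** A parameter that moves the mean feature by $u$ lowers the mean reward by $u^2/2$. Corrections in opposite directions cancel in the score, but their losses in reward add up. A sampler with $S_n=O(1)$ therefore has a bias that does not vanish.

## 5 Optimal Rates for In-Class Data Collection

We now treat general MDPs and policy classes. Assumption 1 is in force throughout, and all proofs are in Appendix B.

### 5.1 The Correction Modulus

Let
$$K=\operatorname{conv}\{\mu_b-\mu_e:b\in\mathcal B\},\qquad \Psi x=\sum_{s,a}x(s,a)\nabla_\theta\log\pi_\theta(a|s)\big|_{\theta_e}.$$
An element $x\in K$ is a deviation in occupancy that a sampler can produce in expectation, and $\Psi x$ is its effect on the score. A sampler needs pairs of deviations that move the score in opposite directions and nearly cancel in occupancy.

**Definition 1.** The *correction modulus* $\omega(\varepsilon)$ is the radius of the largest ball in $V$, centered at $0$, that is contained in
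$$\{\Psi(x-y)/2:\ x,y\in K,\ \|x+y\|_1\le\varepsilon\}.$$

**Definition 2.** A reward $R$ *exposes* $\pi_e$ if, for some $c>0$, we have $v(\pi_e)-v(b)\ge c\|\mu_b-\mu_e\|_1^2$ for all $b\in\mathcal B$.

For episodic samplers, the true reward exposes $\pi_e$ whenever $\theta_e$ is the unique maximizer of $v(\pi_\theta)$ on $\Theta$ and the Hessian there is negative definite. This follows from Taylor's theorem near $\theta_e$ and compactness elsewhere.

**Lemma 1.** *For $0\le\varepsilon\le1$:*

1. *Every class satisfies $\omega(\varepsilon)\ge c\sqrt\varepsilon$.*
2. *If some reward exposes $\pi_e$, then $\omega(\varepsilon)\le C\sqrt\varepsilon$.*
3. *Tabular softmax policies have $\omega(0)>0$.*

### 5.2 Matching Lower and Upper Bounds

The lower bound limits how often the score can be small while the data remains accurate.

**Theorem 1.** *There is a constant $C$ such that, for every in-class sampler and all $n\geq1$, $B\ge1$ and $\varepsilon\ge n^{-1/2}$,*
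$$\frac1n\sum_{i<n}\Pr\big(|X_i|\le B,\ e_n\le\varepsilon\big)\le CB\,\omega(\varepsilon).\tag{1}$$
*If $R$ exposes $\pi_e$, then also*
$$\frac1n\sum_{i<n}\Pr\big(|X_i|\le B,\ v(\pi_e)-\mathrm{MC}_n\le\varepsilon\big)\le CB\sqrt\varepsilon.\tag{2}$$

Call a sequence $\varepsilon_n$ *admissible* if $\varepsilon_1=1$, $\varepsilon_n\downarrow0$, and $\sqrt n\,\varepsilon_n$ is nondecreasing.

**Theorem 2.** *For every admissible sequence there is an in-class sampler, which uses knowledge of the MDP, such that*
$$\mathbf E|X_n|^2=O\big(\omega(\varepsilon_n)^{-2}\big),\qquad \mathbf E\,e_n^2=O(\varepsilon_n^2).$$

**Corollary 1.** *Let $\varepsilon_n$ be admissible and let $B_n\ge1$ be nondecreasing. Some in-class sampler has $\Delta_n=O_p(B_n^2/n^2)$ and $e_n=O_p(\varepsilon_n)$ if and only if*
$$\inf_n B_n\,\omega(\varepsilon_n)>0 .$$
*Some in-class sampler has $\Delta_n=O_p(n^{-2})$ and $e_n\to0$ in probability if and only if $\omega(0)>0$.*

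**Corollary 2.** *Suppose $R$ exposes $\pi_e$. Let an in-class sampler have $\Delta_n=O_p(B_n^2/n^2)$, where $B_n\ge1$ is nondecreasing and $B_n=o(n^{1/4})$. Then, for some $c>0$ depending on the sampler and all large $n$,*
$$\Pr\big(\mathrm{MC}_n\le v(\pi_e)-c/B_n^2\big)\ge\tfrac12 .$$

Under an exposing reward, any such improvement on $n^{-3/2}$ thus makes the mean squared error worse than that of on-policy sampling by a factor tending to infinity. The rate $n^{-2}$ makes the estimate inconsistent.

**Remark 2.** At accuracy $\varepsilon_n=n^{-1/2}$, the optimal sampling error has order $n^{-2}\omega(n^{-1/2})^{-2}$. By Lemma 1 this lies between $n^{-2}$ and $n^{-3/2}$. To obtain the intermediate exponents, take $p\ge2$ and the three-armed bandit
$$\pi_\theta=\big(\tfrac13+\theta-|\theta|^p,\ \tfrac13+2|\theta|^p,\ \tfrac13-\theta-|\theta|^p\big),\qquad|\theta|\le\tfrac1{10},\quad\theta_e=0.$$
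A mixture of parameters moves the score by $6\mathbf E\theta$ and the middle arm by $2\mathbf E|\theta|^p$. Jensen's inequality gives $\omega(\varepsilon)\le C\varepsilon^{1/p}$, and the pair $\pm\theta$ attains this order. The optimal rate is $n^{-2+1/p}$.

### 5.3 When the Optimal Rate Is $n^{-3/2}$

The bandit of Section 4 has special features. We next show that random features behave the same way once there are enough states to generalize across.

In a *rich-observation MDP*, each time step has finitely many labels, and each label $j$ owns $m$ states. To generate a state, the environment first draws a label, from a distribution that may depend arbitrarily on the previous state and action. It then draws one of that label's states from a fixed distribution $\nu_j$ with full support.

**Theorem 3.** *Fix the labels and let $|\mathcal A|\ge2$. For each label, draw an i.i.d. sequence of feature arrays from a distribution with a density on $\mathbb R^{|\mathcal A|\times d}$, and give the first $m$ arrays to its $m$ states. Let $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$.*

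*Almost surely, for every $\theta_e\ne0$ and every compact $\Theta$ with $\theta_e$ in its interior, there is a finite $m_0$ with the following property. In every rich-observation MDP with these features and $m\ge m_0$, some reward exposes $\pi_e$. Hence $\omega(\varepsilon)\asymp\sqrt\varepsilon$ on $[0,1]$.*

The set $\Theta$ may be arbitrarily large, and the sampler may change its parameter at every step. For episodic samplers there is also a hard task for every architecture.

**Proposition 2.** *Let $\pi_\theta(\cdot|o)$ be any policy class on a finite set of observations. There is a two-step MDP, in which the policy reads only an observation of the state, whose reward exposes $\pi_e$ among constant rules.*

### 5.4 ROS Convergence Under Function Approximation

After $k\geq1$ environment steps, let $\nabla\mathcal L$ be the average of the $k$ per-step scores. We consider ROS with the update
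$$\theta=\theta_e-\Pi\big(\alpha k^\beta\,\nabla\mathcal L\big),\qquad\alpha>0,\quad0<\beta<1,$$
where $\Pi$ projects onto the ball of radius $\rho$ about $0$. The first step uses $\theta_e$.

**Theorem 4.** *Suppose $\rho>0$ is below a constant depending on the MDP and the policy class. Whether the update is made at every step or once per episode,*
$$\mathbf E\Delta_n\sim\frac{q\,l^{1-\beta}}{2\alpha}\,n^{-1-\beta},\qquad \mathbf E\,e_n^2=O\big(n^{-1}+n^{2\beta-2}\big).$$
*If $\beta<1/2$, then also*
$$n\,\mathbf E\big(\mathrm{MC}_n-v(\pi_e)\big)^2\to\min_w\operatorname{Var}_{\pi_e}\big(g(H)-\langle w,\psi(H)\rangle\big).$$

**Remark 3.** When some reward exposes $\pi_e$, the choices $1/2\le\beta<1$ attain the optimal trade-off of Corollary 1 at $\varepsilon_n=n^{\beta-1}$. In particular, $\beta=1/2$ attains $n^{-3/2}$. This exponent is also a threshold for the step size. For $\beta<1/2$, the asymptotic mean squared error is at most that of on-policy sampling for every reward. For $\beta>1/2$, it is polynomially larger for an exposing reward.

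## 6 Discussion and Future Work

The lower bound rests on two restrictions. First, the sampler stays in the policy class and chooses its parameter before seeing the state. In the bandit of Section 4, a sampler that keeps one counter per arm leaves the class and recovers the tabular rate. Second, the score must be small at a constant fraction of sample sizes. Theorem 1 does not constrain a sampler tuned to a single sample size announced in advance.

Our constants depend on the instance, and Theorem 3 gives no bound on $m_0$. Its exposing reward need not be the reward of interest. It shows that no in-class sampler can beat $n^{-3/2}$ while keeping $n^{-1/2}$ accuracy for all rewards. Finding the size of $m_0$ is a natural next step, as is computing $\omega$ for neural policies with per-step updates and for continuous actions.

## 7 Conclusion

For finite MDPs and smooth, positive policy classes with bounded parameters, we determined the sampling error that in-class samplers can maintain at a given Monte Carlo accuracy. The tabular rate $n^{-2}$ is compatible with consistency for all rewards exactly when $\omega(0)>0$. When a reward exposes the evaluation policy, the optimal rate at the usual accuracy is $n^{-3/2}$, and clipped ROS with a square-root step size attains it.

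## References

- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*.
- Corrado, N. E. and Hanna, J. P. (2026). On-policy policy gradient reinforcement learning without on-policy sampling. *TMLR*. arXiv:2311.08290.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.
- Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika*.
- Fang, H. and Ma, W. (2026). A general (non-Markovian) framework for covariate adaptive randomization: Achieving balance while eliminating the shift. arXiv:2602.22648.
- Fox, J. T., Kim, K., Ryan, S. P., and Bajari, P. (2012). The random coefficients logit model is identified. *Journal of Econometrics*.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*.
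- Hanna, J. P., Thomas, P. S., Stone, P., and Niekum, S. (2017). Data-efficient policy evaluation through behavior policy search. *ICML*.
- Hu, J., Chen, L., Kim, G., Choi, J., Han, B., and Eun, D. Y. (2026). Score-repellent Monte Carlo. *ICML*. arXiv:2604.22948.
- Liu, X., Hu, F., and Ma, W. (2025). The properties of covariate-adaptive randomization procedures with possibly unequal allocation ratio. *Annals of Applied Statistics*.
- McNulty, Z. and Raban, D. (2026). Self-balancing sequential sampling: Fast convergence with controlled predictability. arXiv:2607.20818.
- Zhang, L.-X. (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.
- Zhong, R., Zhang, D., Schäfer, L., Albrecht, S. V., and Hanna, J. P. (2022). Robust on-policy sampling for data-efficient policy evaluation in reinforcement learning. *NeurIPS*. arXiv:2111.14552.

## A Proof of Proposition 1

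The score of arm $a$ is $\phi(a)$. Under $\pi_\theta$ it has mean $u=\tanh(\theta/2)$ and second moment $(1+u^2)/2$. Let $u_i$ be the value of $u$ used in episode $i$. The bias is then
$$b_n:=v(\pi_e)-\mathbf E\,\mathrm{MC}_n=\frac1{2n}\sum_{i\le n}\mathbf Eu_i^2 .$$
Write $\bar S=\frac1n\sum_{i<n}S_i$. Expanding $X_i^2-X_{i-1}^2$ and applying Cauchy–Schwarz gives
$$S_n=\sum_{i\le n}\Big(2\mathbf E[X_{i-1}u_i]+\frac{1+\mathbf Eu_i^2}2\Big)\ge\frac n2-2\sqrt{n\bar S}\sqrt{2nb_n}.$$
Thus $\sqrt{8\bar Sb_n}\ge\frac12-S_n/n$, which is the claimed inequality.

For sharpness, run the sampler of Theorem 4 and put $\eta_i=\alpha i^{\beta-1}$. Its proof gives $S_i\sim1/(2\eta_i)$, $\mathbf EX_i^4=O(\eta_i^{-2})$, and a parameter $-\eta_iX_{i-1}+O(\eta_i^2X_{i-1}^2+\eta_i)$ in episode $i$. Hence $\mathbf Eu_i^2\sim\eta_i/8$. Summing,
$$\bar S\sim\frac1{2(2-\beta)\eta_n},\qquad b_n\sim\frac{\eta_n}{16\beta}.$$
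Their product tends to $1/(32\beta(2-\beta))$, while $S_n/n\to0$. Now let $\beta\uparrow1$. ∎

## B Proofs for Section 5

Let $\mathcal F_i=\sigma(H_1,\dots,H_i)$. Given $\mathcal F_{i-1}$, the law of $H_i$ is a mixture of laws of rules. Therefore
$$x_i:=\mathbf E[z(H_i)\mid\mathcal F_{i-1}]-\mu_e\in K,\qquad \mathbf E[X_i-X_{i-1}\mid\mathcal F_{i-1}]=\Psi x_i .$$
We use repeatedly that a martingale started at zero with $n$ bounded increments has $L^2$ norm $O(\sqrt n)$.

Let $J$ be the derivative at $\theta_e$ of the occupancy measure $\mu_\theta$ of $\pi_\theta$. Taylor's theorem and differentiation of $\Psi\mu_\theta=\mathbf E_{\pi_\theta}\psi(H)$ give, for small $\delta$,
$$\mu_{\theta_e+\delta}-\mu_e=J\delta+O(|\delta|^2),\qquad\Psi J=F.\tag{3}$$

The set in Definition 1 is compact, convex and symmetric. Let $\omega_w(\varepsilon)$ be its support function, so that $\omega$ is the minimum of $\omega_w$ over unit vectors $w\in V$. Each $\omega_w$ is nondecreasing, and by compactness $\omega(\varepsilon)\to\omega(0)$ as $\varepsilon\downarrow0$. Since $0\in K$, replacing $(x,y)$ by $(x/t,y/t)$ shows that
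$$\omega_w(t\varepsilon)\le t\,\omega_w(\varepsilon)\qquad(t\ge1).\tag{4}$$
Finally, if $R$ exposes $\pi_e$, convexity of the squared norm gives
$$c\|x\|_1^2\le-\langle R,x\rangle\qquad\text{for all }x\in K.\tag{5}$$

### B.1 Proof of Lemma 1

For part 1, fix a unit vector $w\in V$. Let $x,y$ be the deviations of the constant rules $\theta_e\pm\tau\sqrt\varepsilon\,w$. By (3),
$$\|x+y\|_1\le C\tau^2\varepsilon,\qquad\langle w,\Psi(x-y)/2\rangle\ge\tau\lambda\sqrt\varepsilon-C\tau^2\varepsilon .$$
A small constant $\tau$ gives the claim.

For part 2, (5) gives $c(\|x\|_1^2+\|y\|_1^2)\le\|R\|_\infty\|x+y\|_1$. So both $x$ and $y$ in Definition 1 have norm $O(\sqrt\varepsilon)$.

For part 3, let $x$ be a small vector in the span of $K$. Then $\mu_e+x$ satisfies the flow equations of the MDP and is positive exactly on the reachable pairs. It is therefore the occupancy measure of a Markov policy near $\pi_e$, which belongs to the tabular class. So $K$ contains a neighborhood of $0$ in its span. By part 1, $\Psi$ maps that span onto $V$. Taking $y=-x$ gives $\omega(0)>0$. ∎

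### B.2 Proof of Theorem 1

Choose a unit vector $w\in V$ with $\omega_w(\varepsilon)=\omega(\varepsilon)$. Put
$$Y_i=\langle w,X_i\rangle,\qquad D_i=Y_i-Y_{i-1},\qquad u_i=\langle w,\Psi x_i\rangle=\mathbf E[D_i\mid\mathcal F_{i-1}].$$
We have $|D_i|\le G:=\max_h|\psi(h)|$. Let $p>0$ be the smallest action probability over $\Theta$. Every rule gives each trajectory at least $p^l$ times its on-policy probability, so $\mathbf E[D_i^2\mid\mathcal F_{i-1}]\ge p^l\lambda$.

**Staying near zero requires drift.** Let $I_i=\mathbf 1\{|Y_{i-1}|\le B\}$ and $N=\sum_{i\le n}I_i$. Let $f$ be the convex function with $f(0)=f'(0)=0$ whose second derivative is $1/(B+G)$ on $[-B-G,B+G]$ and zero elsewhere. Then $|f'|\le1$, $f(y)\le|y|$, and
$$f(Y_i)-f(Y_{i-1})\ge f'(Y_{i-1})D_i+\frac{I_iD_i^2}{2(B+G)}.$$
Summing over $i$,
$$\sum_iI_iD_i^2\le2(B+G)\Big(\Big|\sum_iD_i\Big|+\Big|\sum_if'(Y_{i-1})D_i\Big|\Big).$$
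In each of the three sums, replace the summands by their conditional means. Each replacement changes the sum by a martingale whose increments are bounded independently of $B$. Hence there is a random variable $Z\ge0$ with
$$N\le CB\Big(\sum_{i\le n}|u_i|+Z\Big),\qquad\mathbf EZ\le C\sqrt n.\tag{6}$$

**Accurate data limits the drift.** Split the average deviation by the sign of $u_i$:
$$x=\frac1n\sum_{i:\,u_i>0}x_i,\qquad y=\frac1n\sum_{i:\,u_i\le0}x_i .$$
Both vectors lie in $K$, because $K$ is convex and contains $0$. Therefore, on every sample path,
$$\frac1n\sum_i|u_i|=\langle w,\Psi(x-y)\rangle\le2\omega_w(\|x+y\|_1).$$
The vector $\xi=\frac1n\sum_i(z(H_i)-\mu_e-x_i)$ is a martingale divided by $n$, so $\mathbf E\|\xi\|_1\le Cn^{-1/2}\le C\varepsilon$. On the event $E=\{e_n\le\varepsilon\}$ we have $\|x+y\|_1\le\varepsilon+\|\xi\|_1$. By (4),
$$\mathbf E\Big[\mathbf 1_E\,\frac1n\sum_i|u_i|\Big]\le2\,\mathbf E\Big[1+\frac{\|\xi\|_1}\varepsilon\Big]\omega(\varepsilon)\le C\omega(\varepsilon).$$
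Lemma 1 gives $n^{-1/2}\le\sqrt{\min(\varepsilon,1)}\le C\omega(\varepsilon)$. So (6) yields $\mathbf E[N\mathbf 1_E]\le CnB\omega(\varepsilon)$. Since $|Y_i|\le|X_i|$, this proves (1).

For (2), Cauchy–Schwarz and (5) give
$$\Big(\frac1n\sum_i|u_i|\Big)^2\le\frac Cn\sum_i\|x_i\|_1^2\le-C\langle R,x+y\rangle=C\big(v(\pi_e)-\mathrm{MC}_n+\langle R,\xi\rangle\big).$$
On the event $E'=\{v(\pi_e)-\mathrm{MC}_n\le\varepsilon\}$, the right side is at most $C(\varepsilon+\|\xi\|_1)$. Jensen's inequality gives $\mathbf E[\mathbf 1_{E'}\frac1n\sum_i|u_i|]\le C\sqrt\varepsilon$, and (6) completes the proof. ∎

### B.3 A Drift Lemma

**Lemma 2.** *Let $Y_i\in\mathbb R^d$ be adapted, with $Y_0=0$ and $|Y_i-Y_{i-1}|\le G$. Suppose that, for some $A\ge0$, some $0<\kappa\le1$ and all $i\le n$,*
$$\big\langle Y_{i-1},\mathbf E[Y_i-Y_{i-1}\mid\mathcal F_{i-1}]\big\rangle\le A-\kappa|Y_{i-1}|.$$
*Then $\mathbf E|Y_n|^4\le C\kappa^{-4}$, where $C$ depends only on $A$ and $G$.*

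*Proof.* Put $A'=A+G^2e^G$ and $\tau=\kappa/(\sqrt2(A'+1))$. Let $M(y)=\sqrt{1+\tau^2|y|^2}$ and $f=e^M$. Then $\nabla f=\tau^2fy/M$ and $\nabla^2f\preceq2\tau^2fI$. Along one step, $f$ changes by a factor of at most $e^G$. With $y=Y_{i-1}$, Taylor's theorem gives
$$\mathbf E[f(Y_i)\mid\mathcal F_{i-1}]\le f(y)\Big(1+\tau^2\Big(A'-\frac{\kappa|y|}{M(y)}\Big)\Big).$$
If $\tau|y|\ge1$, then $\kappa|y|/M(y)\ge A'+1$. Otherwise $f(y)\le e^{\sqrt2}$. In both cases the right side is at most $(1-\tau^2)f(y)+\tau^2(A'+1)e^{\sqrt2}$. By induction, $\mathbf Ef(Y_n)\le(A'+1)e^{\sqrt2}$. Finally, $(\tau|y|)^4\le24f(y)$. ∎

Since $|Y_i|\le Gi$, any fixed number of initial steps can be absorbed into $A$. We therefore check the hypothesis only for large $i$.

### B.4 Proof of Theorem 2

The sampler mixes two corrections. A strong correction uses the pairs from Definition 1 to keep $X_n$ small. The two members of a pair cancel in occupancy only if they are used about equally often. A weak correction ensures this by keeping the accumulated strong correction small.

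**Construction.** Epoch $k$ consists of the episodes $2^k\le i<2^{k+1}$. Within it, write $\varepsilon=\varepsilon_{2^k}$ and $\omega=\omega(\varepsilon)$. Fix an orthonormal basis $w_1,\dots,w_q$ of $V$. By Definition 1 there are vectors $a_j,m_j$ with
$$m_j\pm a_j\in K,\qquad\|m_j\|_1\le\varepsilon/2,\qquad\Psi a_j=\omega w_j.$$
Let $\sigma_{ij}\in\{\pm1\}$ be the sign of $\langle w_j,X_{i-1}\rangle$, with $+1$ at zero, and define
$$f_i=-\frac\omega{2q}\sum_j\sigma_{ij}w_j,\qquad W_n=X_n-\sum_{i\le n}f_i,\qquad\delta_i=-\tau\sqrt\varepsilon\,\frac{W_{i-1}}{|W_{i-1}|}.$$
Here $\tau$ is a small constant, and $\delta_i=0$ if $W_{i-1}=0$. In episode $i$, the sampler does each of the following with probability $1/2$:

- It draws $j$ uniformly and plays a mixture of rules with deviation $m_j-\sigma_{ij}a_j$.
- It plays the constant rule $\theta_e+\delta_i$.

Define a linear map on $V$ by $T_kw_j=a_j/\omega$. By (3),
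$$x_i=T_kf_i+\tfrac12J\delta_i+O(\varepsilon),\qquad\Psi x_i=f_i+\tfrac12F\delta_i+O(\varepsilon).\tag{7}$$

**Sampling error.** We have $\langle X_{i-1},f_i\rangle\le-\omega|X_{i-1}|/(2q)$, and $\omega\ge c\sqrt\varepsilon$ by Lemma 1. For small $\tau$ and all large $k$, the other two terms of $\Psi x_i$ have total norm at most $\omega/(4q)$. Hence
$$\langle X_{i-1},\Psi x_i\rangle\le-\frac{\omega}{4q}|X_{i-1}|.$$
The conditional mean increment of $W$ is $\frac12F\delta_i+O(\varepsilon)$. For large $k$, its inner product with $W_{i-1}\in V$ is at most $-\tau\lambda\sqrt\varepsilon\,|W_{i-1}|/4$. Every episode $i\le n$ has $\varepsilon\ge\varepsilon_n$, so Lemma 2 gives
$$\mathbf E|X_n|^2\le C\omega(\varepsilon_n)^{-2},\qquad\mathbf E|W_n|^2\le C/\varepsilon_n.\tag{8}$$
Since $\varepsilon_n\ge n^{-1/2}$, both $X_n$ and $W_n$ have $L^2$ norm $O(n^{1/4})$.

**Occupancy error.** We sum the three terms of $x_i$ in (7) over $i\le n$ and bound each sum in $L^2$.

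For episode $i\le n$ in epoch $k$, admissibility gives $\varepsilon_{2^k}\le\varepsilon_n\sqrt{2n/i}$. The $O(\varepsilon)$ terms therefore sum to $O(n\varepsilon_n)$.

Next, $\frac12F\sum_i\delta_i$ differs from $W_n$ by a martingale and a term $O(n\varepsilon_n)$. Since $\sum_i\delta_i\in V$ and $\sqrt n\le n\varepsilon_n$, we get $\sum_i\delta_i=O(n\varepsilon_n)$.

Finally, the sum of $f_i$ over epoch $k$, stopped at $n$, is an increment of $X-W$. It has $L^2$ norm $O(2^{k/4})$ by (8). Also $\|T_k\|\le C/\omega=O(2^{k/4})$. Epoch $k$ thus contributes $O(2^{k/2})$, and all epochs together contribute $O(\sqrt n)$.

So $\sum_ix_i=O(n\varepsilon_n)$ in $L^2$. Adding the martingale $\sum_i(z(H_i)-\mu_e-x_i)$ gives $\mathbf Ee_n^2=O(\varepsilon_n^2)$. ∎

### B.5 Proofs of Corollaries 1 and 2

Both "if" statements in Corollary 1 follow from Theorem 2, the second with $\varepsilon_n=n^{-1/2}$.

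Suppose $|X_n|=O_p(B_n)$ and $e_n=O_p(\varepsilon_n)$. Choose $T\ge1$ such that, for all $i\le n$, each of the events $\{|X_i|\le TB_n\}$ and $\{e_n\le T\varepsilon_n\}$ has probability at least $3/4$. Then (1) and (4) give $\frac12\le CT^2B_n\omega(\varepsilon_n)$.

If $|X_n|=O_p(1)$ and $e_n\to0$ in probability, the same argument gives $\frac12\le CT\omega(\varepsilon)$ for every fixed $\varepsilon>0$. Letting $\varepsilon\downarrow0$ shows $\omega(0)>0$.

For Corollary 2, choose $T\geq1$ with $\Pr(|X_i|\le TB_n)\ge3/4$ for all $i\le n$. Apply (2) with $B=TB_n$ and $\varepsilon=(4CTB_n)^{-2}$, which is at least $n^{-1/2}$ for large $n$. This gives $\Pr(v(\pi_e)-\mathrm{MC}_n\le\varepsilon)\le\frac14+\frac14$. ∎

### B.6 Proof of Theorem 3

Almost surely, the feature sequence of each label is dense in the support of the feature distribution, and distinct actions have distinct features, so $F\neq0$. We work on this event and fix a label.

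Let $U\supset\Theta$ be a closed ball centered at $0$. For a feature array $\varphi$, let $p_\varphi(\theta)$ be the softmax probability of action 1. Let $\mathcal E\subset C^2(U)$ be the span of $p_\varphi$ over the label's infinite sequence of arrays.

**The closure of $\mathcal E$ contains every odd polynomial.** Let $\Lambda$ be a continuous linear functional on $C^2(U)$ that vanishes on $\mathcal E$. It is a finite sum of integrals of derivatives of order at most two against finite signed measures on $U$. Hence $\varphi\mapsto\Lambda(p_\varphi)$ is real analytic and can be differentiated under $\Lambda$. It vanishes on the support of the feature distribution, which has positive Lebesgue measure. So it vanishes identically.

Give action 1 the feature $t\xi$ and all other actions the feature $0$. Then $p_\varphi(\theta)=\zeta(t\langle\xi,\theta\rangle)$, where $\zeta(u)=e^u/(e^u+|\mathcal A|-1)$. Differentiating $r$ times at $t=0$ gives
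$$\zeta^{(r)}(0)\,\Lambda\big(\langle\xi,\cdot\rangle^r\big)=0 .$$

We claim that $\zeta^{(r)}(0)\ne0$ for odd $r$. If $|\mathcal A|=2$, then $\zeta(u)=(1+\tanh(u/2))/2$, and every odd Taylor coefficient of $\tanh$ is nonzero. If $|\mathcal A|\ge3$, put $y=1/(|\mathcal A|-1)$. Then
$$\zeta^{(r)}(0)=\frac{y\,A_r(-y)}{(1+y)^{r+1}},$$
where $A_r$ is the Eulerian polynomial. It is monic with integer coefficients and constant term 1, so its only possible rational roots are $\pm1$. This proves the claim.

The powers $\langle\xi,\cdot\rangle^r$ span the homogeneous polynomials of degree $r$. So $\Lambda$ vanishes on all odd polynomials. By the Hahn–Banach theorem, they lie in the closure of $\mathcal E$.

**Some element of $\mathcal E$ has a quadratic maximum at $\theta_e$.** Define
$$\chi(y)=\big(1-|y|^2/|\theta_e|^2\big)_+^3,\qquad f(\theta)=\chi(\theta-\theta_e)-\chi(\theta+\theta_e).$$
The function $f$ is odd and $C^2$. It satisfies $\nabla f(\theta_e)=0$ and $f(\theta_e)-f(\theta)\ge c_0|\theta-\theta_e|^2$ on $U$, for some $c_0>0$. Approximating $f$ in $C^2(U)$ by polynomials and taking odd parts shows that $f$ lies in the closure of $\mathcal E$.

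That closure also contains all linear functions. So the gradients at $\theta_e$ of elements of $\mathcal E$ form a dense subspace of $\mathbb R^d$, which must be all of $\mathbb R^d$. Fix $d$ elements of $\mathcal E$ whose gradients form a basis. Approximate $f$ closely by an element of $\mathcal E$, and cancel its small gradient at $\theta_e$ using these $d$ elements. This gives $\tilde f\in\mathcal E$ with $\nabla\tilde f(\theta_e)=0$ and $\|\nabla^2(\tilde f-f)\|\le c_0$ on $U$. By Taylor's theorem,
$$\tilde f(\theta_e)-\tilde f(\theta)\ge\tfrac{c_0}2|\theta-\theta_e|^2\qquad(\theta\in U).\tag{9}$$

**The reward.** For each label $j$, the function just built is a finite sum $\tilde f_j=\sum_sc_s\,p_{\phi(s,\cdot)}$. Take $m_0$ large enough to include every array used by any label, and set $c_s=0$ for the remaining states. For a state $s$ with label $j$, define
$$R(s,a)=\frac{c_s}{\nu_j(s)}\big(\mathbf 1\{a=1\}-\pi_e(1|s)\big).$$
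Then $v(\pi_e)=0$. Under a rule $b$, the parameter $\theta_t$ is fixed before $s_t$ is drawn. Given the past and the label $j$, the expected reward at step $t$ is therefore $\tilde f_j(\theta_t)-\tilde f_j(\theta_e)$.

Write $P_b,P_e$ for the trajectory laws. Using (9), then the chain rule with $D_{\mathrm{KL}}(\pi_\theta(\cdot|s)\|\pi_e(\cdot|s))\le C|\theta-\theta_e|^2$, and then Pinsker's inequality,
$$v(\pi_e)-v(b)\ge c\,\mathbf E_b\sum_t|\theta_t-\theta_e|^2\ge c'D_{\mathrm{KL}}(P_b\|P_e)\ge c''\|\mu_b-\mu_e\|_1^2 .$$
So $R$ exposes $\pi_e$, and Lemma 1 gives the order of $\omega$. ∎

### B.7 Proof of Proposition 2

Draw an observation $o$ uniformly and show it to the policy at both steps. The second state also records the first action $a_0$. After the second action $a_1$, pay
$$\pi_e(a_0|o)+\pi_e(a_1|o)-\mathbf 1\{a_0=a_1\}.$$
Under a constant rule the two actions are independent given $o$. Hence
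$$v(\pi_e)-v(\pi_\theta)=\mathbf E_o\big|\pi_\theta(\cdot|o)-\pi_e(\cdot|o)\big|^2 .$$
The occupancy measure is a Lipschitz function of the action probabilities, so the right side is at least $c\|\mu_\theta-\mu_e\|_1^2$. ∎

### B.8 Proof of Theorem 4

Put $\eta_i=\alpha(il)^{\beta-1}$ and $\delta_i=-\Pi(\eta_iX_{i-1})\in V$. During episode $i\ge2$, the accumulated score is $X_{i-1}+O(1)$, and it is multiplied by $\alpha k^{\beta-1}=\eta_i(1+O(1/i))$. We have $|X_{i-1}|=O(i)$, and $\Pi$ is 1-Lipschitz. So every parameter used in the episode is within $O(\eta_i)$ of $\theta_e+\delta_i$, under either update schedule. The conditional law of $H_i$ is thus within $O(\eta_i)$ in total variation of its law under $\pi_{\theta_e+\delta_i}$. By (3),
$$x_i=J\delta_i+O(|\delta_i|^2+\eta_i).\tag{10}$$

**Moments.** For small $\rho$, (10) gives
$$\langle X_{i-1},\Psi x_i\rangle\le-\tfrac\lambda2|X_{i-1}||\delta_i|+C\eta_i|X_{i-1}|.$$
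Here $|\delta_i|=\min(\eta_i|X_{i-1}|,\rho)$. Once $\sqrt{\eta_i}\le\rho$, it follows that $|X_{i-1}||\delta_i|\ge\sqrt{\eta_i}\,|X_{i-1}|-1$. Lemma 2 therefore applies with $\kappa=c\sqrt{\eta_n}$, and $\mathbf E|X_n|^4=O(\eta_n^{-2})$.

Set $r_i=\eta_i^2|X_{i-1}|^2+\eta_i$, which has $L^2$ norm $O(\eta_i)$. The remainder in (10) is $O(r_i)$. Since $|\Pi(y)-y|\le|y|^2/\rho$, we also have $\delta_i=-\eta_iX_{i-1}+O(r_i)$.

**Sampling error.** Let $w$ be a unit eigenvector of $F$ with eigenvalue $\lambda_w>0$, and put $s_i=\mathbf E\langle w,X_i\rangle^2$. Expanding the square and using (10),
$$s_i=(1-2\lambda_w\eta_i)s_{i-1}+\lambda_w+O\big(\mathbf E[|X_{i-1}|r_i]+\mathbf E|\delta_i|+\eta_i\big).$$
The last term is $O(\sqrt{\eta_i})$. The sequence $\eta_is_i$ is bounded, and $\eta_i/\eta_{i-1}=1+O(1/i)=1+o(\eta_i)$. Hence
$$\eta_is_i-\tfrac12=(1-2\lambda_w\eta_i)\big(\eta_{i-1}s_{i-1}-\tfrac12\big)+o(\eta_i).$$
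Since $\eta_i\to0$ and $\sum_i\eta_i=\infty$, we get $\eta_is_i\to\frac12$. Summing over an eigenbasis of $V$ gives $\mathbf E|X_n|^2\sim q/(2\eta_n)$, which is the first claim.

**Occupancy error.** By (10), $F\sum_i\delta_i$ differs from $X_n$ by a martingale and a term $O(\sum_ir_i)$. Hence $\sum_i\delta_i$ has $L^2$ norm $O(\sqrt n+n^\beta)$. By (10) the same holds for $\sum_ix_i$. Adding the occupancy martingale and dividing by $n$ gives the bound on $\mathbf Ee_n^2$.

**Mean squared error.** Let $w$ attain the minimum in the statement, and put $g^\perp=g-v(\pi_e)-\langle w,\psi\rangle$. Under $\pi_e$, this function has mean zero and is uncorrelated with $\psi$. So $\theta\mapsto\mathbf E_{\pi_\theta}g^\perp$ has zero value and zero gradient at $\theta_e$.

It follows that $g^\perp(H_i)$ has conditional mean $O(r_i)$ and conditional variance $\operatorname{Var}_{\pi_e}(g^\perp)+O(|\delta_i|+\eta_i)$. Therefore
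$$n\big(\mathrm{MC}_n-v(\pi_e)\big)=\langle w,X_n\rangle+O\Big(\sum_ir_i\Big)+M_n,$$
where $M_n$ is a martingale with variance $n\operatorname{Var}_{\pi_e}(g^\perp)+o(n)$. For $0<\beta<1/2$, the first two terms are $o(\sqrt n)$ in $L^2$. This proves the last claim. ∎
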